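# The Price of Not Observing the Eavesdropper in Encryption Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends local state estimates of a linear plant over a lossy link, and a scheduler that does not look at the data decides which packets to encrypt. We ask how much the scheduler loses by not knowing the eavesdropper's error covariance, when the eavesdropper's link is memoryless and independent of the legitimate one. At equal legitimate error and encryption cost, the loss in the eavesdropper's excess error is at most a constant factor, uniformly over channels and horizons, if and only if the plant has spectral radius at most one. The guarantee comes from running any schedule against a simulated eavesdropper. If $\|A\|\le1$, this loses a factor of at most $3$, and no conversion that preserves the law of the schedule has a smaller worst-case factor. For marginally stable plants we find the sharp large-error factor of the conversion. We also obtain two exact infinite-horizon results in both information patterns: the large-error trade-off under packet withholding for plants of random-walk type, and necessary and sufficient conditions for perfect secrecy of unstable plants.

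## I. Introduction

A cyber-physical system that reports its state over a wireless link also reports it to anyone who listens. Encryption limits the leak, but it consumes resources and can lower the arrival rate at the legitimate receiver. One therefore has to decide when to encrypt.

Tsiamis et al. [1] showed that randomly withholding packets can make an eavesdropper's expected error diverge while the user's stays bounded (perfect secrecy), provided the user has the better channel. Leong et al. [2] used feedback to remove this proviso. Huang et al. [3] replaced withholding by an imperfect and costly cipher, studied threshold policies over a finite horizon, and asked about the infinite horizon. Later work added operation constraints [4], several noise levels [5] and energy budgets [6]. A separate line of work changes the content of the packets [7], [8].

The papers [2], [3], [5] treat the scheduling problem twice. An *informed* scheduler knows the eavesdropper's error covariance and faces a small Markov decision process, but a passive eavesdropper does not report her receptions. A *blind* scheduler is realistic, but its dynamic program has exponentially many belief states [2]. The two are compared in [3] on one numerical example. To our knowledge, no general relation between them has been proved, so it is unclear what an informed design says about a real system.

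This paper supplies such a relation. Errors are measured in excess of the sensor's own error, and the eavesdropper's link is memoryless unless stated otherwise.

1. Every informed schedule can be converted into a blind one with exactly the same legitimate behavior (Theorem 1). If $\|A\|\le1$, at least one third of the eavesdropper's error is retained (Theorem 2). This holds for every dimension, horizon, operation cost and legitimate channel.
2. If $\rho(A)=1$ and the largest Jordan block on the unit circle has size $\nu$, the sharp large-error factor of the conversion is $\binom{4\nu-1}{2\nu-1}$. Even the best blind schedule can lose a factor approaching $(2\nu)^{2\nu}/(2\nu)!$ (Theorems 3 and 4). A version of the upper bound allows eavesdropper links with memory.
3. For $\rho(A)=1$, $\nu=1$ and packet withholding, one unobserved eavesdropper gives the same large-error trade-off as two observed eavesdroppers who collude (Theorem 5).
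4. For $\rho(A)>1$ in the model of [3], apart from degenerate parameter values, we determine when each information pattern permits perfect secrecy (Theorem 6). The conditions differ, and so the price of blindness is finite exactly when $\rho(A)\le1$ (Theorem 7).

Running an adaptive policy on simulated outcomes is a known idea. It is the decoupled tangent sequence of probability theory [9] and the random-walk strategy of stochastic probing [10], [11]. The constant-factor probing bounds concern increasing objectives, such as monotone submodular functions. Our objective decreases with the set of intercepted packets, and the answer depends on the plant.

Section II gives the model. Sections III and IV treat the finite and infinite horizons, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $X'$, $\operatorname{tr}X$, $\|X\|$ and $\rho(X)$ are the transpose, trace, spectral norm and spectral radius of $X$. We write $x_+=\max(x,0)$, and $f\asymp g$ if $f/g$ lies between two positive constants. The letters $b,c,c'$ denote positive constants that may change between occurrences. We set $0/0=0$.

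## II. System Model and Problem Formulation

### A. System Model

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. The pair $(A,\sqrt Q)$ is controllable and $(A,C)$ is observable. The sensor runs a steady-state Kalman filter with error covariance $P^*$, and each packet carries its current estimate. The channels and the decisions are independent of the plant state and noises.

Let $\gamma_k$ and $\gamma_{e,k}$ indicate that packet $k$ is decoded by the remote estimator (Bob) and by the eavesdropper (Eve). Let $i_k$ and $j_k$ be their *ages*, the times since they last decoded a packet, with $i_0=j_0=0$. With $h(X)=AXA'+Q$, the error covariances are $P_k=h^{i_k}(P^*)$ and $P_{e,k}=h^{j_k}(P^*)$ [2], [3].

Put $\Sigma=h(P^*)-P^*\ge0$. This matrix is nonzero because $h(P^*)>0$ and $C\ne0$ [12]. The excess error at age $j$ is
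$$g(j)\triangleq\operatorname{tr}h^j(P^*)-\operatorname{tr}P^*=\sum_{s=1}^j\delta_s,\qquad \delta_s\triangleq\operatorname{tr}\big(A^{s-1}\Sigma (A')^{s-1}\big),$$
where $\delta_s\ge0$ and $\delta_1>0$.

Let $\nu$ be the size of the largest Jordan block among the eigenvalues of modulus $\rho(A)$. Throughout, $D\triangleq2\nu$ and $r\triangleq\rho(A)^2$.

**Lemma 1.**

1. If $\|A\|\le1$, then $g(j)/j$ is nonincreasing.
2. If $\rho(A)<1$, then $g$ is bounded.
3. If $\rho(A)=1$, then $g(j)/j^{D-1}\to c_0\in(0,\infty)$. If also $\nu=1$, then $g(j)=c_0j+O(1)$.
4. If $\rho(A)>1$, then $g(j)\asymp j^{D-2}r^j$ for $j\ge1$.

*Proof.* See Appendix A. ∎

The *basic model* is that of [3]. The action $a_k=0$ means plaintext and $a_k=1$ means encryption. Given the past and the action $a$, Bob and Eve miss the packet independently, with probabilities $p_a$ and $q_a$:
$$p_0=1-\lambda,\quad p_1=1-\epsilon_1\lambda,\quad q_0=1-\lambda_e,\quad q_1=1-\epsilon_2\lambda_e .$$
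All four parameters lie in $[0,1]$. The case $\epsilon_1=\epsilon_2=0$ is packet withholding [2].

Theorems 1–3 need only the following two assumptions, which allow any finite action set and include the basic model.

**Assumption 1.** In slot $k$ the legitimate side observes $\xi_k$, which includes $\gamma_k$. It is an arbitrary function of $a_1,\dots,a_k$ and of a random element $\omega$.

This covers, for example, Markov fading on Bob's link and a randomly recharged battery.

**Assumption 2.** Eve misses packet $k$ if and only if $U_k\le q(a_k,z_k)$. Here the $U_k$ are i.i.d. uniform on $[0,1]$, and $z=(z_k)$ is a process of known law. The elements $\omega$, $U$, $z$ and the scheduler's random seed are independent. For some $\sigma\ge1$,
$$q(a,\zeta)\ge q(a,\zeta')^\sigma\quad\text{for all }a,\zeta,\zeta'.$$

The link is *memoryless* if $q$ depends only on the action, which is the case $\sigma=1$. Larger $\sigma$ allows fading with arbitrary memory or an uncertain interception rate.

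### B. Problem of Interest

A *blind* policy chooses $a_k$ from its seed and $\xi_1,\dots,\xi_{k-1}$. An *informed* policy may also use $\gamma_{e,1},\dots,\gamma_{e,k-1}$ and $z$. For a policy $\theta$ define
$$L_N(\theta)=\sum_{k=1}^N\mathbb E\,g(i_k),\qquad E_N(\theta)=\sum_{k=1}^N\mathbb E\,g(j_k).$$
In the basic model, let $S_N(\theta)=\sum_{k=1}^N\mathbb E\,a_k$. Up to a term that does not depend on the policy, the objective of [3] is
$$J_N=\beta L_N-(1-\beta)E_N+\mathcal C S_N,\qquad \beta\in(0,1),\quad \mathcal C\ge0 .$$

The *price of blindness* $\Gamma$ of a plant is the infimum of all $K$ with the following property. For all parameters of the basic model, all $N$ and every informed $\theta$, some blind $\theta'$ satisfies
$$L_N(\theta')\le L_N(\theta),\qquad S_N(\theta')\le S_N(\theta),\qquad E_N(\theta')\ge E_N(\theta)/K .$$
If there is no such $K$, then $\Gamma=\infty$. We ask when $\Gamma$ is finite and how large it is.

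## III. Finite Time Horizon

### A. Scheduling Against a Simulated Eavesdropper

Given an informed policy $\theta$, define a blind policy $\tilde\theta$ as follows. The scheduler privately draws an independent copy of $(U,z)$ and uses it to simulate an eavesdropper. It then runs $\theta$ on the true observations $\xi_k$ and the simulated eavesdropper.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\theta$ be informed, and put $\pi_j=\sum_{k=0}^N\mathbb P_\theta(j_k=j)$. The process $(a_k,\xi_k)_k$ has the same law under $\theta$ and $\tilde\theta$. Moreover, for all $k$ and $s$,
$$\mathbb P_{\tilde\theta}(j_k\ge s)\ge\mathbb P_\theta(j_k\ge s)^{1+\sigma},\tag{1}$$
and
$$E_N(\tilde\theta)\ge\sum_{0\le i<j}\delta_{j-i}\,\frac{\pi_j^{1+\sigma}}{\pi_i^{\sigma}} .\tag{2}$$

*Proof.* The equality of laws holds by construction.

For the rest, run $\theta$ and add a second eavesdropper, driven by an independent copy of $(U,z)$. Her age $\tilde\jmath_k$ has the law of Eve's age under $\tilde\theta$. Let $\mathcal F_k$ be generated by the seed, $\omega$, $z$ and $U_1,\dots,U_k$. Then $\hat q_k\triangleq q(a_k,z_k)$ is $\mathcal F_{k-1}$-measurable.

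Fix $s\ge1$. Let $M_t=\hat q_{t+1}\cdots\hat q_{t+s}$, and let $I_t$ indicate that the first eavesdropper misses slots $t+1,\dots,t+s$. By Assumption 2,
$$\mathbb P(\tilde\jmath_{t+s}\ge s)\ge\mathbb E[M_t^\sigma]\ge\mathbb E[I_tM_t^\sigma].$$
Conditioning on one slot at a time gives $\mathbb E[I_t/M_t\mid\mathcal F_t]\le1$. Hence, for $B\in\mathcal F_t$, Hölder's inequality gives
$$\mathbb E[1_BI_t]\le\mathbb E[1_BI_tM_t^\sigma]^{1/(1+\sigma)}\;\mathbb P(B)^{\sigma/(1+\sigma)} .$$
Taking $B$ to be the whole space proves (1).

Now take $B=\{j_t=i\}$ and sum over $t=0,\dots,N-s$. The left sides add up to $\pi_{i+s}$, so a second use of Hölder's inequality gives
$$\sum_{t=0}^{N-s}\mathbb E[1_{\{j_t=i\}}I_tM_t^\sigma]\ge\pi_{i+s}^{1+\sigma}/\pi_i^\sigma .$$
Sum over $i$ and use $E_N(\tilde\theta)=\sum_s\delta_s\sum_{k\le N}\mathbb P(\tilde\jmath_k\ge s)$ to obtain (2). ∎

**Remark 1.** The conversion preserves Bob's error, every operation cost and every hard constraint on the legitimate side. For $\sigma=1$, (1) is an instance of de la Peña's product inequality [9]. It gives no constant factor, since the tail probabilities may be small. Inequality (2) also uses the age at the start of each window, and this is what yields a constant in Theorem 3.

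### B. Plants With Spectral Radius at Most One

**Theorem 2.** Let Assumptions 1 and 2 hold with a memoryless link. If $\|A\|\le1$, or more generally if $g(j)/j$ is nonincreasing, then for every informed $\theta$ and every $N$,
$$E_N(\tilde\theta)\ge\tfrac13E_N(\theta).$$
In particular, $\Gamma\le3$.

*Proof.* See Appendix B. ∎

**Remark 2.** For such plants, let $\theta^*$ minimize $\beta L_N-\frac{1-\beta}{3}E_N+\mathcal CS_N$ over informed policies in the basic model. Dynamic programming finds $\theta^*$ with $O(N^2)$ states per stage. By Theorem 2, the cost $J_N$ of the blind policy $\tilde\theta^*$ is at most this minimum. No belief state is needed.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(1) Suppose $\rho(A)=1$, and put
$$K_{\nu,\sigma}=\binom{D(1+\sigma)-1}{D-1}.$$
For each $\eta>0$ there is $b$, depending only on the plant, $\sigma$ and $\eta$, such that for every informed $\theta$ and every $N$,
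$$E_N(\theta)\le(K_{\nu,\sigma}+\eta)E_N(\tilde\theta)+bN.\tag{3}$$

(2) Suppose $\rho(A)\le1$ and the link is memoryless. Then $E_N(\theta)\le KE_N(\tilde\theta)$ for every informed $\theta$ and every $N$, where $K$ depends only on the plant.

*Proof.* See Appendix C. ∎

**Theorem 4.** Let $\rho(A)=1$.

(1) Inequality (3) fails in the basic model if $K_{\nu,1}+\eta$ is replaced by any number below $K_{\nu,1}=\binom{4\nu-1}{2\nu-1}$, whatever the value of $b$. In particular, the factor $3$ in Theorem 2 is sharp.

(2) The price of blindness satisfies $\Gamma\ge D^D/D!$.

*Proof.* See Appendix D. ∎

**Remark 3.** In the basic model, every blind policy has $E_N=\mathbb E\,F(a_1,\dots,a_N)$, where
$$F=\sum_{k=1}^N\sum_{s=1}^k\delta_s\,q_{a_{k-s+1}}\cdots q_{a_k}.$$
So Theorem 4(1) applies to every conversion that preserves the law of the schedule. If operation costs may depend arbitrarily on the schedule, it applies to all blind policies of no greater expected cost, since the cost can be taken to be $F$. For the additive cost of [3] and $\|A\|=\rho(A)=1$, we obtain only $2\le\Gamma\le3$.

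## IV. Infinite Time Horizon

This section concerns the basic model and compares the best policies of the two classes.

### A. Packet Withholding for Plants of Random-Walk Type

**Theorem 5.** Let $\rho(A)=1$, $\nu=1$, $\epsilon_1=\epsilon_2=0$, $\lambda>0$ and $0<\lambda_e<1$. Put $x=q_0$ for the informed class and $x=q_0^2$ for the blind class, and let
$$\mu=\sqrt{\frac{\lambda x}{1-(1-\lambda)x}},\qquad \kappa=\frac{1+\mu}{1-\mu}.$$
Within each class the following hold.

(1) Let $\mathcal E(B)$ be the supremum of $\liminf E_N/N$ subject to $\limsup L_N/N\le B$. Then $\mathcal E(B)/B\to\kappa$ as $B\to\infty$.

(2) The optimal average cost $\inf_\theta\limsup J_N/N$ is finite if $\beta\ge(1+\mu)/2$, and equals $-\infty$ otherwise.

*Proof.* See Appendix E. ∎

**Remark 4.** Two colluding eavesdroppers with independent links both miss a plaintext with probability $q_0^2$. In Theorem 5, losing sight of Eve therefore costs exactly as much as giving her an accomplice.

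### B. Unstable Plants

Following [1], [2], a policy achieves *perfect secrecy* if $L_N/N$ is bounded and $E_N/N\to\infty$.

**Theorem 6.** Let $\rho(A)>1$, $0<\lambda_e<1$ and $\epsilon_2<1$.

(1) Some informed policy achieves perfect secrecy if and only if $p_0r<1\le q_1r$.

(2) Some blind policy achieves perfect secrecy if and only if $p_0r<1$ and either
$$q_1r>1,\qquad\text{or}\qquad q_1r=1\ \text{ and }\ p_1^{2\nu}r<1 .$$

(3) If $q_1r=1$ and $p_1^{2\nu}r\ge1$, there is $c$ such that $E_N\le c(N+L_N)$ for every blind policy and every $N$.

*Proof.* See Appendix F. ∎

Achievability for $q_1r>1$ extends [2, Theorem III.4] and uses the same policy. The two information patterns separate on the critical surface $q_1r=1$. Combining this with Section III gives the main result.

**Theorem 7.** The price of blindness is finite if and only if $\rho(A)\le1$.

*Proof.* Sufficiency follows from Theorems 1 and 3(2). If $\rho(A)>1$, choose $p_0=0$, $p_1=1$, $q_0=1/(2r)$ and $q_1=1/r$. By Theorem 6(1), some informed policy has $L_N=O(N)$ and $E_N/N\to\infty$. By Theorem 6(3), blind policies with no larger $L_N$ have $E_N=O(N)$. ∎

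## V. Examples

The following values come directly from the formulas above.

| Largest Jordan block, $\rho(A)=1$ | Sharp large-error factor of the conversion | Lower bound on $\Gamma$ |
|---|---|---|
| $\nu=1$ | $3$ | $2$ |
| $\nu=2$ | $35$ | $32/3$ |
| $\nu=3$ | $462$ | $64.8$ |

Consider a scalar random walk with packet withholding and $\lambda=\lambda_e=0.7$. Theorem 5 gives $\kappa\approx2.85$ for informed policies and $\kappa\approx1.68$ for blind ones. The critical weights $(1+\mu)/2$ are about $0.740$ and $0.627$. At $\beta=0.7$, the blind problem has a finite optimal average cost and the informed problem does not.

Next take $A=1.5$, $\lambda=\lambda_e=0.7$ and $\epsilon_2=50/63$, so that $q_1r=1$. Encrypting every packet gives perfect secrecy exactly when $\epsilon_1>50/63$. Some blind policy gives it exactly when $\epsilon_1>10/21$. Some informed policy gives it for every $\epsilon_1$.

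## VI. Conclusion

For data-independent scheduling of local estimates against a memoryless, independent eavesdropper link, knowledge of the eavesdropper's state is worth at most a constant factor exactly when $\rho(A)\le1$. In that case any informed design can be implemented by simulation, with a loss of at most $3$ when $\|A\|\le1$. For unstable plants, this knowledge can decide whether perfect secrecy is possible.

The exact value of $\Gamma$ for $\rho(A)\le1$ remains open. The proofs also do not cover packets that carry raw measurements.

## Appendix

### A. Proof of Lemma 1

Parts 1 and 2 follow from $\delta_s=\|A^{s-1}\Sigma^{1/2}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. For the others, write
$$g(j)+\operatorname{tr}P^*=\operatorname{tr}\big(A^jP^*(A')^j\big)+\sum_{l<j}\|A^l\sqrt Q\|_F^2 .$$
The Jordan form gives $\|A^l\|^2\asymp l^{D-2}r^l$ for $l\ge1$. By controllability, the $\dim x_k$ consecutive terms of the sum that start at $l$ add up to at least $c\|A^l\|^2$. Together with $g(j)\ge\delta_1$, this proves part 4. It also gives $g(j)\asymp j^{D-1}$ when $r=1$.

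For $r=1$, the Jordan form further gives $\|A^l\sqrt Q\|_F^2=l^{D-2}(f(l)+o(1))$, where $f$ is a trigonometric polynomial. Each nonconstant term of $f$ contributes $O(j^{D-2})$ to the sum, so $g(j)/j^{D-1}$ converges. If $\nu=1$, the $o(1)$ term decays exponentially, and $g(j)=c_0j+O(1)$. ∎

### B. Proof of Theorem 2

Use the coupling from the proof of Theorem 1, and define
$$u_k\triangleq\mathbb E[\min(j_k,\tilde\jmath_k)\mid\mathcal F_\infty]=\sum_{s=1}^{j_k}\hat q_{k-s+1}\cdots\hat q_k .$$
This is $\mathcal F_k$-measurable. Write $J=j_{k-1}+1$, $Y=u_{k-1}+1$ and $q=\hat q_k$. Given $\mathcal F_{k-1}$, the pair $(j_k,u_k)$ equals $(J,qY)$ with probability $q$, and $(0,0)$ otherwise.

Let $\bar g(j)=g(j)/j$ and $\bar g(0)=\bar g(1)$. Since $g$ is nondecreasing and $g(l)\ge\bar g(J)\,l$ for $l\le J$,
$$\mathbb E[g(j_k)\mid\mathcal F_{k-1}]=q\,\bar g(J)J,\qquad \mathbb E[g(\tilde\jmath_k)\mid\mathcal F_{k-1}]\ge q\,\bar g(J)Y.\tag{4}$$

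Consider the nonnegative form $V(j,u)=j^2-3ju+3u^2$. Expanding both sides verifies the identity
$$
\begin{aligned}
&q(3Y-J)+V(J-1,Y-1)-qV(J,qY)\\
&\quad=q+(1-q)\Big[\big(J-\tfrac32(1+q)Y+\tfrac12\big)^2+\tfrac34\big((1-q)Y-1\big)^2\Big].
\end{aligned}
$$
The right side is nonnegative.

Put $\Phi_k=\bar g(j_k)V(j_k,u_k)$. Multiply the identity by $\bar g(J)$, and use (4) and $\bar g(J)\le\bar g(J-1)$. This gives
$$3\,\mathbb E\,g(\tilde\jmath_k)-\mathbb E\,g(j_k)\ge\mathbb E\,\Phi_k-\mathbb E\,\Phi_{k-1}.$$
Summing over $k$, with $\Phi_0=0$ and $\Phi_N\ge0$, completes the proof. ∎

### C. Proof of Theorem 3

(1) By convexity, $x^{1+\sigma}\ge(1+\sigma)\alpha^\sigma x-\sigma\alpha^{1+\sigma}$ for $x,\alpha\ge0$. Taking $x=\pi_j/\pi_i$ and $\alpha=(i/j)^D$ gives, for $1\le i<j$,
$$\frac{\pi_j^{1+\sigma}}{\pi_i^\sigma}\ge(1+\sigma)(i/j)^{\sigma D}\pi_j-\sigma(i/j)^{(1+\sigma)D}\pi_i .$$
This also holds when $\pi_i=0$, since then $\pi_j=0$.

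Drop the terms $i=0$ from (2) and collect the coefficient of each $\pi_j$:
$$E_N(\tilde\theta)\ge\sum_{j\ge1}\psi_j\pi_j,\qquad \psi_j=\sum_{s\ge1}\delta_s\,\phi(s/j),$$
$$\phi(t)=(1+\sigma)(1-t)_+^{\sigma D}-\sigma(1+t)^{-(1+\sigma)D}.$$
The rearrangement is valid because only finitely many $\pi_j$ are nonzero and, by Lemma 1, each $\psi_j$ converges absolutely.

Let $d=D-1$. By Fubini's theorem, $\psi_j=-\int_0^\infty g(\lfloor jt\rfloor)\phi'(t)\,dt$. The ratio $g(\lfloor jt\rfloor)/g(j)$ is at most $ct^d$ and tends to $t^d$. With $\mathrm B$ the beta function, dominated convergence gives
$$
\begin{aligned}
\frac{\psi_j}{g(j)}\to d\int_0^\infty t^{d-1}\phi(t)\,dt
&=(1+\sigma)\,d\,\mathrm B(d,\sigma D+1)-\sigma d\,\mathrm B\big(d,(1+\sigma)D-d\big)\\
&=d\,\mathrm B(d,\sigma D+1)=1/K_{\nu,\sigma}.
\end{aligned}
$$
Hence there is $b$ with $g(j)\le(K_{\nu,\sigma}+\eta)\psi_j+b$ for all $j\ge1$. Multiplying by $\pi_j$ and summing,
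$$E_N(\theta)\le(K_{\nu,\sigma}+\eta)E_N(\tilde\theta)+b\sum_{k=1}^N\mathbb P(j_k\ge1),\tag{5}$$
which implies (3).

(2) For a memoryless link, $\mathbb P(j_k\ge1)=\mathbb E\,\hat q_k=\mathbb P(\tilde\jmath_k\ge1)$. So the last sum in (5) is at most $E_N(\tilde\theta)/\delta_1$, which settles the case $\rho(A)=1$. If $\rho(A)<1$, then $E_N(\theta)$ is at most $\sup g$ times the same sum. ∎

### D. Proof of Theorem 4

**Lemma 2.** An interval is cut into pieces of lengths $l_1,\dots,l_p$, and each cut is erased independently with probability $q<1$. The expected sum of the $D$-th powers of the resulting block lengths is at most $\Lambda(q)\sum_il_i^D$, where
$$\Lambda(q)=(1-q)^2\sum_{n\ge1}n^Dq^{n-1}.$$

*Proof.* Let $n_i$ be the number of pieces in the block that contains piece $i$. By Jensen's inequality, the sum is at most $\sum_in_i^{D-1}l_i^D$. Each $n_i$ is stochastically dominated by one plus two independent geometric variables, a sum with law $n(1-q)^2q^{n-1}$, $n\ge1$. ∎

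Take $\lambda=1$, $\epsilon_1=\epsilon_2=0$ and $q_0=q\in(0,1)$. Put $t_0=0$, $t_n=\lfloor Tq^{-n/D}\rfloor$ for $1\le n\le m$, and $N=t_m$. Until Eve first intercepts a packet, the informed policy $\theta$ sends plaintext only at $t_1,t_2,\dots$. Afterwards it always sends plaintext. Let $\tau$ be the index of the first interception, capped at $m$.

By Lemma 1, a gap of length $l$ between receptions contributes
$$G(l)\triangleq\sum_{j<l}g(j)=(c_1+o(1))\,l^D,\qquad c_1=c_0/D .$$
At time $t_\tau+s$, each receiver's expected excess error is at most $q^sg(N)+\sum_l\delta_lq^l$. So, for fixed $q$ and $m$, the slots from $t_\tau$ onward contribute $O(T^{D-1})$.

Divide all totals by $c_1T^D$ and let $T\to\infty$. Since $\mathbb P(\tau\ge n)=q^{n-1}$, the limits for $\theta$ are
$$\bar L=\frac mq\big(1-q^{1/D}\big)^D+O(1),\qquad \bar E=\mathbb E\,q^{-\tau}=\frac mq(1-q)+O(1),\tag{6}$$
where the $O(1)$ terms are bounded in $m$.

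(1) Consider the second eavesdropper of Theorem 1 on $[0,t_\tau]$. One of her gaps ends at $t_n$ if $\tau=n$, or if $\tau>n$ and she intercepts at $t_n$. This has probability $(1-q^2)q^{n-1}$ for $n<m$, and $q^{m-1}$ for $n=m$.

Given this event, the gap began at $t_{n-l}$ with probability $(1-q)q^{l-1}$ for $l<n$, and at $0$ with probability $q^{n-1}$. Its normalized mean contribution is therefore $q^{-n}H_n$, where
$$H_n\to H\triangleq\sum_{l\ge1}(1-q)q^{l-1}\big(1-q^{l/D}\big)^D\quad\text{as }n\to\infty .$$
Thus the normalized limit of $E_N(\tilde\theta)$ is $\frac mq(1-q^2)H+o(m)$. Letting $T\to\infty$ and then $m\to\infty$,
$$\frac{E_N(\theta)}{E_N(\tilde\theta)}\to\frac1{(1+q)H}.$$
As $q\uparrow1$, the Riemann sum $H$ tends to $\int_0^1(1-x^{1/D})^Ddx=1/\binom{2D}{D}$. So the ratio tends to $\frac12\binom{2D}D=K_{\nu,1}$. A term $bN$ has no effect, because $N=o(T^D)$.

(2) Under any blind $\theta'$, the schedule is independent of $U$. Its plaintext slots cut $\{0,\dots,N\}$ into Bob's gaps. Eve's gaps arise by erasing each cut with probability $q$.

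For each $\eta>0$ there is $b$ with $|G(l)-c_1l^D|\le\eta l^D+bl$ for all $l$. Lemma 2 therefore gives, for each $\eta>0$ and a suitable $b$,
$$E_N(\theta')\le(\Lambda(q)+\eta)L_N(\theta')+bN .$$
Comparing with (6),
$$\Gamma\ge\frac{1-q}{(1-q^{1/D})^D\Lambda(q)} .$$
As $q\uparrow1$, we have $1-q^{1/D}\sim(1-q)/D$ and $\Lambda(q)\sim D!\,(1-q)^{1-D}$. The right side tends to $D^D/D!$. ∎

### E. Proof of Theorem 5

*Upper bound.* Let $e_k=j_k$ for an informed policy. For a blind policy, let $e_k$ be the mean of $j_k$ given the schedule.

In each slot, both coordinates of $(i,e)$ first increase by one. If the packet is plaintext, $i$ is then reset to $0$ with probability $\lambda$. At the same time, $e$ is multiplied by $q_0$ in the blind case, and by an independent Bernoulli variable of mean $q_0$ in the informed case. In both cases the multiplier lies in $[0,1]$ and has second moment $x$.

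Define
$$W(i,e)=\frac\mu2e^2+\frac\kappa{2\mu}\big((1-\mu)e-i\big)_+^2 ,$$
so that $W(0,e)=e^2/(2\mu)$. After the plaintext update, the mean of $W$ is at most
$$x\Big(\frac\lambda{2\mu}+\frac{(1-\lambda)\mu}2\Big)e^2+\frac\kappa{2\mu}\big((1-\mu)e-i\big)_+^2 .$$
This equals $W(i,e)$, because $x(\lambda+(1-\lambda)\mu^2)=\mu^2$.

The gradient of $W$ is Lipschitz, and
$$\partial_iW+\partial_eW=\mu e-\kappa\big((1-\mu)e-i\big)_+\le\kappa i-e .$$
Therefore $\mathbb E\,W(i_{k+1},e_{k+1})\le\mathbb E[W(i_k,e_k)+\kappa i_k-e_k]+c$. Sum over $k$, and use $W\ge0$, $W(0,0)=0$ and $g(j)=c_0j+O(1)$. This gives
$$E_N\le\kappa L_N+bN.\tag{7}$$

*Lower bound.* We use i.i.d. rounds. Within a round, compute $e$ as if Eve's age were $0$ at its start, which can only underestimate her age. Call a *burst* a run of plaintexts that ends at Bob's first reception. A round consists of a pause of $T$ slots and then $m+1$ bursts. After each of the first $m$ bursts, the sensor pauses for $\lfloor(1/\mu-1)e\rfloor$ slots.

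Let $Z_n$ be the product of the multipliers in burst $n$. The $Z_n$ are i.i.d., with
$$\mathbb E Z_n^2=\sum_{l\ge1}\lambda(1-\lambda)^{l-1}x^l=\mu^2 .$$
For fixed $m$, the value of $e$ after burst $n$ is $TY_n$ plus a term whose second moment is bounded in $T$. Here $Y_1=Z_1$ and $Y_{n+1}=Z_{n+1}Y_n/\mu$, so $\mathbb EY_n^2=\mu^2$ for all $n$.

To leading order, during the following pause $e$ grows from $TY_n$ to $TY_n/\mu$, and $i$ grows from $0$ to $TY_n(1/\mu-1)$. The expected sums of $i$ and of $e$ over a round are thus
$$\tfrac12T^2\big(1+m(1-\mu)^2\big)+O(T)\quad\text{and}\quad\tfrac12T^2\big(1+m(1-\mu^2)\big)+O(T).$$
The ratio of the leading terms tends to $\kappa$ as $m\to\infty$. The mean length of a round is $cT+O(1)$.

Given $\eta>0$, fix $m$ large. The renewal-reward theorem then gives, as $T\to\infty$,
$$\lim_N L_N/N=c'T+O(1),\qquad \liminf_N E_N/N\ge(\kappa-\eta)c'T-O(1).$$
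With (7), this proves part (1). It also shows that the average cost is unbounded below when $\beta<(1-\beta)\kappa$, that is, when $\beta<(1+\mu)/2$. Otherwise (7) bounds it below, and always sending plaintext has finite cost. ∎

### F. Proof of Theorem 6

Put $\vartheta=q_0/q_1\in(0,1)$. For $0\le x<1$,
$$\sum_s\delta_sx^s=(1-x)\sum_jg(j)x^j .\tag{8}$$
By Lemma 1, for $x\in[0,1]$ the left side is finite exactly when $xr<1$.

*Step 1: necessity in part (1).* Every policy has $\mathbb P(i_k\ge s)\ge p_0^s$ for $s\le k$, and $\mathbb P(j_k\ge s)\le q_1^s$. So perfect secrecy requires $p_0r<1\le q_1r$. In Steps 2 and 3 we assume $p_0r<1$.

*Step 2: blind achievability.* For $m\ge1$, let $\theta_m$ encrypt if and only if $i_{k-1}<m$. Then $\mathbb P(i_k=s)\le p_1^{\min(s,m)}p_0^{(s-m)_+}$, so
$$\sup_k\mathbb E\,g(i_k)\le c\,m^{D-1}\max(1,p_1r)^m.\tag{9}$$
Suppose a window of $s$ slots contains $Z$ plaintexts. Under a blind policy, Eve misses the whole window with probability $q_1^s\,\mathbb E\,\vartheta^Z$. By Jensen's inequality, this is at least $q_1^s\vartheta^{\mathbb EZ}$.

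Let $q_1r>1$. At most $k/m$ plaintext runs start by time $k$, and each has mean length $1/\lambda$. So $\mathbb E\,g(j_k)\ge g(k)q_1^k\vartheta^{k/(m\lambda)}$, which diverges when $m$ is large.

Now let $q_1r=1$ and $p_1^Dr<1$. If $p_1r<1$, encrypting every packet gives perfect secrecy. Otherwise $1/r\le p_1<1$. Under $\theta_m$, each slot is plaintext with probability at most $\alpha=p_1^m$. Hence $\mathbb P(j_k\ge s)\ge(q_1\vartheta^\alpha)^s$ for $s\le k$, and (8) gives
$$\liminf_k\mathbb E\,g(j_k)\ge c\sum_{j\ge1}j^{D-2}\vartheta^{\alpha j}\ge c'p_1^{-m(D-1)},$$
with $c'$ independent of $m$.

Draw $m$ once, with probability proportional to $p_1^{m(D-1)}$, and use $\theta_m$. By Fatou's lemma, $\mathbb E\,g(j_k)\to\infty$. By (9), Bob's error is at most $c\sum_mm^{D-1}(p_1^Dr)^m<\infty$.

*Step 3: informed achievability for $q_1r=1$.* Let $\eta=\lambda\vartheta\in(0,1)$. Send plaintext if and only if $i_{k-1}\ge(1-\eta)j_{k-1}$.

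Suppose $i_k=s\ge1$. Either the last $s$ packets were all lost plaintexts, or the last encrypted one among them was sent when Bob's age was some $u<s$. In the second case, Eve's age then exceeded $u/(1-\eta)$, and $s-u-1$ lost plaintexts followed. So
$$\mathbb P(i_k=s)\le p_0^s+\sum_{u<s}q_1^{u/(1-\eta)}p_0^{s-u-1}\le(s+1)x^{s-1},$$
where $x=\max\big(p_0,q_1^{1/(1-\eta)}\big)<1/r$. Thus Bob's error is bounded.

A plaintext is sent whenever Eve's age is $0$. Hence $\mathbb P(i_t=j_t=0)\ge(1-q_1)\lambda\lambda_e$ for $t\ge2$. Start from $(0,0)$, and let $B_s$ be the event that during the next $s$ slots Eve misses every packet and Bob receives every plaintext.

On $B_s$, Eve's age is the elapsed time, and $j-i$ is the time of Bob's last reception. So successive plaintext times $t'<t''$ satisfy $t'\le\eta t''$. The number $Z_s$ of plaintexts therefore obeys $\eta^{-Z_s}\le s/\eta$ on $B_s$.

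The event survives an encrypted slot with probability $q_1$, and a plaintext slot with probability $\lambda q_0=\eta q_1$. So $1_{B_s}q_1^{-s}\eta^{-Z_s}$ is a martingale of mean one, and $\mathbb P(B_s)\ge\eta q_1^s/s$.

It follows that $\mathbb P(j_k=s)\ge c\,r^{-s}/s$ for $1\le s\le k-2$. By Lemma 1, $\mathbb E\,g(j_k)\ge c'\sum_{s\le k-2}1/s\to\infty$.

*Step 4: the blind converse.* Let $q_1r=1$ and $p_1^Dr\ge1$, and fix a blind policy. Let $Z_{k,s}$ count the plaintexts in slots $k-s+1,\dots,k$. Since $\delta_sq_1^s\le cs^{D-2}$,
$$E_N\le c\,\mathbb E\sum_{k\le N}\sum_{s\le k}s^{D-2}\vartheta^{Z_{k,s}} .$$

Introduce a fictitious eavesdropper who misses every ciphertext, and misses each plaintext independently with probability $\vartheta$. Given the schedule, $\vartheta^{Z_{k,s}}$ is the probability that her age at time $k$ is at least $s$. So the double sum is at most the expected sum of the $D$-th powers of her gap lengths.

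Let $\ell_k$ be the number of consecutive encrypted slots ending at $k$. Let $\mathcal K$ be the set of last slots of the maximal encrypted runs in $\{1,\dots,N\}$. The plaintexts cut $\{0,\dots,N\}$ into pieces of length $1$ or $\ell_k+1$ with $k\in\mathcal K$. By Lemma 2,
$$E_N\le c\,(N+\Omega),\qquad \Omega\triangleq\mathbb E\sum_{k\in\mathcal K}\ell_k^D.\tag{10}$$

It remains to show that long encrypted runs hurt Bob, even if they are stopped adaptively. We use a Shiryaev–Roberts type statistic and a Hölder argument in the style of Garsia [13].

Let $X_k=\sum_{s=1}^{i_k}p_1^{-s}$ and $\Psi_k=\ell_k^{D-1}X_k$. If $a_k=1$, the mean of $X_k$ given the past is $X_{k-1}+1$. The mean of $\Psi_k$ is then at least $\Psi_{k-1}+\ell_k^{D-1}$. If $a_k=0$, then $\Psi_k=0$. Summing over $k$ and applying Hölder's inequality,
$$\frac\Omega D\le\mathbb E\sum_{k\le N}\ell_k^{D-1}\le\mathbb E\sum_{k\in\mathcal K}\ell_k^{D-1}X_k\le\Omega^{1-1/D}\Big(\mathbb E\sum_{k\le N}X_k^D\Big)^{1/D}.$$
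Since $p_1^{-1}\le r^{1/D}$, Lemma 1 gives $X_k^D\le c\,g(i_k)$. Hence $\Omega\le c\,L_N$, and (10) proves part (3). Together with Steps 1–3, this proves parts (1) and (2). ∎

## References

[1] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," IFAC World Congress, 2017. arXiv:1612.04942.

[2] A. S. Leong, D. E. Quevedo, D. Dolz, and S. Dey, "Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper," *IEEE Trans. Autom. Control*, vol. 64, no. 9, 2019. Numbering follows arXiv:1702.02785.

[3] L. Huang, A. S. Leong, D. E. Quevedo, and L. Shi, "Finite time encryption schedule in the presence of an eavesdropper with operation cost," arXiv:1903.11763, 2019.

[4] L. Huang, K. Ding, A. S. Leong, D. E. Quevedo, and L. Shi, "Encryption scheduling for remote state estimation under an operation constraint," *Automatica*, 2021.

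[5] L. Wang et al., "Optimal schedule of secure transmissions for remote state estimation against eavesdropping," *IEEE Trans. Ind. Informat.*, 2021.

[6] L. Wang, X. Cao, H. Zhang, C. Sun, and W. X. Zheng, "Transmission scheduling for privacy-optimal encryption against eavesdropping attacks on remote state estimation," *Automatica*, 2022.

[7] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," arXiv:1709.04530, 2017.

[8] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412, 2026.

[9] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[10] A. Gupta, V. Nagarajan, and S. Singla, "Algorithms and adaptivity gaps for stochastic probing," *Proc. ACM-SIAM SODA*, 2016.

[11] D. Bradac, S. Singla, and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," arXiv:1902.01461, 2019.

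[12] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[13] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.
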